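# Deciding Protocol Equivalence against Non-Communicating Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many privacy guarantees assume that the corrupted parties cannot talk to each other. For such non-communicating Dolev-Yao intruders, the known decision procedures cover reachability only. We show that equivalence, meaning equality of acceptance probabilities under every attack, is decidable for any number of intruders. Protocols are loop-free and may use else-branches and coins. Primitives are given by a fixed stratified system of subterm destructor rules, which covers the usual ones, together with an unlimited supply of transparent message formats. Inequivalent protocols are always separated by an attack of polynomial size. The problem is coNP-complete without coins and $\mathrm{C_=P}$-complete with coins. In contrast, once a hash function is available, inclusion of deterministic protocols is undecidable for three intruders. For two intruders, may-testing equivalence is undecidable and the best attack probability cannot be approximated.

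## 1. Introduction

Protocols with a bounded number of sessions are usually analysed by solving the deducibility constraints of one intruder who controls the whole network [19, 20]. Avanesov, Chevalier, Rusinowitch and Turuani [2] removed the well-formedness conditions on these constraints. This allowed them to decide whether several *local* intruders, who agree on a plan but cannot communicate during the run, can obtain a secret.

Corrupted parties are often assumed to be separated for the sake of privacy, as in multi-server private information retrieval [11]. Privacy is an equivalence between two protocols, and no single deducibility question expresses it. Merging the intruders into one does not help, because these protocols are not private against a merged intruder.

Equivalence brings a difficulty that reachability does not have. Each intruder must run the *same* program against both protocols, and each protocol may compare arbitrarily large messages coming from different intruders. Simplifying an attack while preserving its effect on one protocol may therefore change its effect on the other. We will see that this obstacle is real: the smallest attack accepted by two given protocols has no computable size bound. Nevertheless, the smallest attack that *separates* two protocols is always small.

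### 1.1. Contributions of the paper

We consider loop-free protocols over a fixed stratified signature with infinitely many transparent formats (Definitions 3.1 and 3.2).

First, we prove that two inequivalent protocols are separated by an attack of polynomial size, whatever the number of intruders (Theorem 1). Second, we determine the complexity of equivalence (Theorem 2). Third, we show that the neighbouring problems are undecidable if the signature has a hash function (Theorem 3).

| Problem | Intruders | Result |
|---|---|---|
| Equivalence, no coins | any number | coNP-complete |
| Equivalence, with coins | any number | $\mathrm{C_=P}$-complete |
| Inclusion, no coins | 3 | undecidable |
| May-testing equivalence | 2 | undecidable |
| Best attack probability is $1$, versus at most $\varepsilon$ | 2 | undecidable |

In particular, equivalence cannot be decided by deciding two inclusions. Our proof relies on cancellation instead. We build a large family of variants of a given attack, all but one of which use little cryptography. We then show that the alternating sum of their acceptance probabilities is zero, so the exceptional variant cannot be the only one that separates the protocols.

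### 1.2. Related works

General deducibility constraints were studied by Mazaré [18] for atomic keys, and shown NP-complete in [2] for compound keys and a set constructor. We borrow from [2] the idea of replacing the cryptographic operations that the protocol does not inspect by transparent ones. There the replacement is guided by a single run, which is not enough here. We do not treat the set constructor. Negative constraints for a single party are decided in [3]. Several attackers that compete with each other are studied in [13].

For one intruder, Baudet [5] decided equivalence of constraint systems. Cheval, Cortier and Delaune [7] applied this to determinate processes. Cheval, Kremer and Rakotonirina [9] proved trace equivalence and trace inclusion coNEXP-complete for nondeterministic processes. Chadha, Sistla and Viswanathan [6] placed secrecy and indistinguishability of randomized protocols in coNEXPTIME, and [8] develops equivalences for a probabilistic applied pi calculus. Our model includes the case of one intruder, but our subject is two or more. There we know of no earlier decision procedure for equivalence, even for deterministic protocols.

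Decidable equivalence together with undecidable inclusion also occurs for deterministic multitape automata, where Harju and Karhumäki [16] obtain decidability by counting runs. Our ground lemma is a version of the saturation arguments in [1, 10]. Our undecidability proof combines Goldfarb's encoding of multiplication [15] with the use of a second prover to check the first [14].

## 2. Motivating examples

### 2.1. Privacy under a non-collusion assumption

A client has a private bit $v$ and tosses a coin $r$. She sends $r$ to a server $I_1$ and the exclusive-or of $r$ and $v$ to a server $I_2$. Both servers are corrupted. Together they would learn $v$, but what $I_1$ sees alone is independent of $v$.

Now suppose that the client expects an acknowledgement from $I_2$, and tells $I_1$ whether it arrived. Then $I_2$ can acknowledge exactly when his bit is $1$, and $I_1$ learns $v$. This attack needs both servers to cooperate, yet they exchange no message.

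To state the privacy goal, let the protocol end by asking $I_1$ for a guess, and let it accept if the guess is $1$. Privacy means that the protocols for $v=0$ and $v=1$ accept with the same probability under every attack.

### 2.2. Leakage through honest parties

Consider the network of compromised routers in [2, §2.1], and give one router a secret bit. Can it pass the bit to another compromised router by tampering with honest traffic? This is again a question about the equivalence of two protocols, which differ only in that bit.

In [2] the intruders pool their knowledge once the run is over. To model this, end the protocol by relaying one message from every intruder to $I_1$, before $I_1$ makes his guess. Other communication links between intruders are modelled by relays in the same way.

## 3. Small attacks on equivalence

We first study *experiments*, in which each intruder may also veto the run. After the definitions, the proof has four steps:

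1. We recall that small messages have small recipes and are characterized by small tests.
2. We show that a separating experiment can be made *lean*, so that few of its subterms are cryptographic.
3. We reduce a lean experiment to polynomial size.
4. We remove the vetoes.

### 3.1. Formal introduction to the problem

#### 3.1.1. Terms and programs

**Definition 3.1.** A *signature* has the following *constructors*:

- infinitely many *names*, which are private constants;
- infinitely many public *formats* of each arity $k\ge0$, including two constants $0$ and $1$;
- finitely many cryptographic constructors, each public or private.

A *message* is a ground constructor term. Each *destructor* $d$ has one rule $d(l_1,\dots,l_k)\to r$. The $l_j$ are constructor terms with variables and without names, and $r$ is the subterm at a designated position of one of them. The destructors are:

- the projections $\pi^f_j(f(x_1,\dots,x_k))\to x_j$ of every constructor $f$, which are public exactly when $f$ is a format;
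- finitely many others, each public or private, including the public destructor $\mathrm{eq}(x,x,y)\to y$.

A destructor *succeeds* on messages that match its rule, and then returns the subterm at the designated position.

Formats stand for tuples, tagged records or XML elements. Remark 1 shows that the usual signatures can do without them. Private projections let honest agents match arbitrary patterns, as in [2].

**Definition 3.2.** Write $f\succ g$ if the left-hand side of some rule has a subterm $f(\dots,g(\dots),\dots)$, where $f$ and $g$ are constructors. The signature is *stratified* if $\succ$ has no cycle.

**Example 1.** The rules

$$\mathrm{dec}(\mathrm{enc}(x,y),y)\to x,\qquad \mathrm{adec}(\mathrm{aenc}(x,r,\mathrm{pk}(y)),y)\to x,\qquad \mathrm{check}(\mathrm{sig}(x,\mathrm{priv}(y)),x,y)\to x$$

give only $\mathrm{aenc}\succ\mathrm{pk}$ and $\mathrm{sig}\succ\mathrm{priv}$. Hash functions add no rule, and keys may be arbitrary messages. The Dolev-Yao rules of [2] are also stratified. The rules that simulate Turing machines in [2, Appendix A] are in general not.

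We fix a stratified signature. All constants and polynomials below may depend on it.

**Definition 3.3.** A *program* is a finite list of instructions of the following kinds:

- a *construction* $x:=f(y_1,\dots,y_k)$;
- a *destruction* $x:=d(y_1,\dots,y_k)\ \mathsf{else}\ z$, which returns the default $z$ if $d$ fails;
- a fair *coin* $x:=\mathsf{coin}$, with value $0$ or $1$;
- a *reception* $x:={?}$ or an *emission* $!y$.

Here $x$ is a new register and the other registers are earlier ones. The *size* of a program counts its instructions and the arities of the symbols they mention, including the arity of $f$ for a projection $\pi^f_j$.

The destructor $\mathrm{eq}$ provides if-then-else. A destruction succeeds exactly when it gives the same result with the defaults $0$ and $1$. Programs can thus make any finite case distinction on equalities and on the success of destructors.

**Definition 3.4.** A *protocol* is a program with a distinguished register, in which each communication is labelled by one of the intruders $I_1,\dots,I_N$. Its sequence of labelled communications is its *schedule*.

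An *attack* gives each intruder a coin-free program over public symbols, whose communications mirror those labelled with him. The protocol *accepts* a run if its distinguished register holds $1$. We write $\Pr(P,A)$ for the probability that $P$ accepts under the attack $A$.

The protocol represents all honest agents and the channels between them. Finitely many loop-free roles can be folded into one program in the usual way (cf. [4]). Control points are kept in registers, the intruders are polled in turn and name the role to activate, and a blocked role answers with a constant. Giving the intruders coins, even shared ones, would only add convex combinations of attacks.

**Definition 3.5.** Let $P$ and $Q$ have the same schedule.

- They are *equivalent* if $\Pr(P,A)=\Pr(Q,A)$ for every attack $A$.
- $P$ is *included* in $Q$ if $\Pr(P,A)\le\Pr(Q,A)$ for every $A$.
- They are *may-testing equivalent* if $\Pr(P,A)>0\iff\Pr(Q,A)>0$ for every $A$.

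The last notion reads coins as nondeterministic choices.

#### 3.1.2. Families and experiments

**Definition 3.6.** A *world* is a protocol without coins. A *family* $\mathcal W$ is a finite list of worlds with a common schedule, each with a rational weight of either sign.

An *experiment* $E$ is an attack together with a *verdict* for each intruder. A verdict is a Boolean formula over equalities between that intruder's registers, and it counts in the size of $E$. A world *passes* $E$ if it accepts and all verdicts are true. We write $\mathcal W(E)$ for the total weight of the worlds that pass $E$.

An attack is an experiment whose verdicts are always true. Fix the coins of $P$ and $Q$ in all possible ways. Weight the worlds of $P$ by their probabilities, and those of $Q$ by the opposites of theirs. The resulting family satisfies $\mathcal W(A)=\Pr(P,A)-\Pr(Q,A)$.

### 3.2. Ground case

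A *frame* is a finite sequence of messages. The frame of an intruder in a run consists of the messages he receives. A *recipe* is a term over public symbols and handles $w_1,w_2,\dots$. It is evaluated on a frame by reading $w_j$ as the $j$-th message, and it fails if any destructor in it fails. A *test* $\xi=\zeta$ holds if both recipes succeed with the same value.

For frames of equal length, write $\varphi\le\psi$ if every test that holds in $\varphi$ holds in $\psi$. Write $\varphi\sim\psi$ if both $\varphi\le\psi$ and $\psi\le\varphi$. These relations pass to prefixes. Terms are measured by the number of vertices and edges of their DAG, and for frames we add the length.

**Lemma 1.** *If an intruder's program is run on two frames $\varphi\sim\psi$, then each register has a recipe that gives its value in both runs. In particular the two runs satisfy the same verdicts.*

*Proof.* We use induction on the instructions. A destruction whose arguments have recipes $\vec\xi$ succeeds exactly when the test $d(\vec\xi)=d(\vec\xi)$ holds. So it succeeds in both runs or returns its default in both. ∎

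**Lemma 2.** *Let $\varphi$ be a frame.*

*(a) If a message $m$ has a recipe on $\varphi$, it has one of size polynomial in the sizes of $\varphi$ and $m$.*

*(b) There is a set of tests, of total size polynomial in that of $\varphi$, which holds in a frame $\psi$ of the same length exactly when $\varphi\le\psi$.*

*Proof.* Let $\Sigma$ consist of $0$ and the subterms of $\varphi$. For $D\subseteq\Sigma$, a *step over $D$* is an expression of one of three kinds:

1. $f(u_1,\dots,u_k)$, where $f$ is public, all $u_j\in D$, and this term is in $\Sigma$;
2. a successful public projection of a member of $D$;
3. a successful application of another public destructor, whose arguments are obtained from the $l_j$ by replacing some subterms by members of $D$, so that only public constructors of the $l_j$ remain.

There are polynomially many steps. Let $D$ be the least subset of $\Sigma$ that contains $0$, the messages of $\varphi$, and every value in $\Sigma$ of a step over $D$. Following the construction of $D$, choose recipes $\xi_u$ for all $u\in D$, within one DAG of polynomial size. Let $\bar D$ be the closure of $D$ under public constructors. Steps of the first kind give $\bar D\cap\Sigma=D$.

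Our tests are the following, and they all hold in $\varphi$.

- We take $0=\xi_0$, and $w_j=\xi_u$ where $u$ is the $j$-th message.
- For each step, let $\zeta$ be obtained by replacing members of $D$ by their recipes. We take $\zeta=\xi_u$ if the value $u$ of the step is in $D$, and $\zeta=\zeta$ otherwise.

Let $\psi$ satisfy these tests. For $u\in D$, let $g(u)$ be the value of $\xi_u$ on $\psi$. Extend $g$ to $\bar D\setminus D$ by $g(f(\vec u))=f(g\vec u)$. By the tests of the first kind, this equation holds for every public $f$ and all $\vec u$ in $\bar D$.

We claim that *if a public destructor $d$ succeeds on arguments $\vec m$ in $\bar D$ with result $m$, then $m\in\bar D$ and $d(g\vec m)=g(m)$.* For a projection this is a test if the argument is in $D$, and is immediate otherwise.

For another destructor, write $\vec m=\vec l\theta$. Descend in $\vec l$ from the roots, stopping at variables and at positions whose value is in $D$. Call a stop *anchored* if its value is in $D$. The positions passed through carry public constructors. A variable at an unanchored stop has its value in $\bar D\setminus D$, hence outside $\Sigma$. So it does not occur at or below an anchored stop.

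Replacing the anchored stops by their values and the other stops by $0$ therefore gives a successful step. Its test provides a matching substitution $\theta'$ on the side of $\psi$. Redefine $x\theta'=g(x\theta)$ for the variables at unanchored stops. Then $\vec l\theta'=g\vec m$, so $d$ succeeds on $g\vec m$.

If the designated position is at or below an anchored stop, then $m\in\Sigma$ is the value of the step. Hence $m\in D$, and the test gives the result $g(m)$. Otherwise the position was passed through or is an unanchored stop. Then $m\in\bar D$, and the subterm of $g\vec m$ there is $g(m)$. This proves the claim.

By induction, a recipe with value $m$ on $\varphi$ has $m\in\bar D$ and has value $g(m)$ on $\psi$. This proves (b). It also proves (a), since $m$ is built from $D$ by constructing some of its own subterms. ∎

### 3.3. Existence of lean experiments

In this subsection and the next, $\mathcal W$ is a family of worlds of size at most $n$. We ignore intruders absent from the schedule, so $N\le n$.

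A format other than $0$ and $1$ is *spare* if it is mentioned neither in the worlds nor in any rule other than its own projections. The worlds can copy and compare messages with a spare root, but cannot build or open them.

Consider the paths from the root of a term along which the symbols form a $\succ$-descending chain. Since the signature is stratified, the number of positions reached by such paths is bounded by a constant $c$. Put $b=cn^2$.

**Definition 3.7.** An experiment is *lean* if, in its run with each world of $\mathcal W$, the values of the world's registers have in total at most $n+b$ distinct subterms whose root is not spare.

We first make sure that no intruder builds the same message twice.

**Lemma 3.** *If $\mathcal W(E)\ne0$ for some experiment $E$, then $E$ can be chosen so that each verdict includes the following condition:*

$(*)$ *any two constructions of this intruder with the same symbol have different tuples of arguments.*

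*Proof.* A run induces, for each intruder, the partition of his constructions according to their values. Group the worlds that pass $E$ by these partitions. Some group has nonzero weight.

Take the partitions of that group. In each block keep the first construction $x_0:=f(\vec y_0)$. Delete every other construction $x:=f(\vec y)$ of the block, use $x_0$ in place of $x$, and add $\vec y=\vec y_0$ to the verdict. Finally add $(*)$ for the remaining constructions.

Suppose a world is in the group, or passes the new experiment. In either case, induction on the instructions shows that its old and new runs have the same values. So the worlds that pass the new experiment are exactly those of the group. ∎

Fix such an $E$. Let $K$ be the set of all its constructions, and let $\mathcal Z$ be the set of subsets of $K$ with at most $b$ elements.

**Colours.** A *colour* is a subset of $\mathcal Z$. For each symbol $f$ used in a construction of $E$ and each nonempty colour $\gamma$, choose a new spare format $f^\gamma$ with the same arity as $f$. Put $f^\emptyset=f$ for every constructor, and call $f$ the *base* of $f^\gamma$. Two messages are *twins* if their roots have the same base and their arguments are equal. In particular every message is its own twin.

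Messages $\vec m$ *loosely match* patterns $\vec l$ if:

- at each non-variable position of $\vec l$, the base of the symbol in $\vec m$ is the symbol in $\vec l$;
- at all occurrences of one variable of $\vec l$, the subterms of $\vec m$ are equal;
- when a non-variable position of $\vec l$ is a child of another, its colour in $\vec m$ is a subset of its parent's colour.

**Definition 3.8.** Let $S\subseteq\mathcal Z$. The *$S$-run* of a world is its run with $E$, with two changes.

- A construction $x\in K$ with symbol $f$ applies $f^\gamma$ instead, where $\gamma=\{Z\in S: x\notin Z\}$.
- A destruction of an intruder succeeds when its arguments match loosely. It returns their subterm at the designated position.

The world's instructions and the verdicts are unchanged.

The $\emptyset$-run is the ordinary run. The other $S$-runs can also be carried out by real intruders.

**Lemma 4.** *For each $S$ there is an experiment $E_S$ whose run with any world of $\mathcal W$ reproduces the $S$-run, including the verdicts.*

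*Proof.* Only loose destructions need to be implemented. The intruder descends from the roots of the patterns for as long as he meets coloured versions of the expected symbols. These are finitely many formats, so he can recognize them, open them, and check the inclusions between their colours. Their bases are public, so he can rebuild the opened part with uncoloured symbols. He then applies the real destructor.

Below an uncoloured symbol, loose matching is ordinary matching. So this procedure succeeds exactly when the arguments match loosely. If the designated position was reached during the descent, he already holds the required subterm. Otherwise it lies below an uncoloured symbol, where nothing was rebuilt, and the real destructor returns it. ∎

Let $v$ assign messages to the registers of a world and of $E$. Let $B(v)$ be the least set that contains the values of the world's registers and is closed under the rule

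$$f^\gamma(\dots,u,\dots)\in B(v),\quad u=g^{\gamma'}(\dots),\quad f\succ g\quad\Longrightarrow\quad u\in B(v).$$

Then $|B(v)|\le cn$. A construction of $K$ is *seen* in $v$ if its value has a twin in $B(v)$.

The next lemma is the main step. It says that the runs whose set of seen constructions is $Z$ are unaffected by adding $Z$ to $S$.

**Lemma 5.** *Let $Z\in\mathcal Z\setminus S$ and $S'=S\cup\{Z\}$. For each world, the set of seen constructions is $Z$ in the $S$-run if and only if it is $Z$ in the $S'$-run. In that case the world passes in both runs or in neither.*

*Proof.* Call a symbol *marked* if its colour contains $Z$. Let $\mathrm{er}$ be the map on messages that erases $Z$ from all colours. An assignment $v$ is *well marked* if:

- its set of seen constructions is $Z$;
- a subterm of one of its values has an unmarked root exactly when it has a twin in $B(v)$.

We establish three facts about a well marked $v$.

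*(i) On the subterms of the values of $v$, the map $\mathrm{er}$ is injective, and it preserves and reflects being twins.*

We use induction on height. If $\mathrm{er}(m)$ and $\mathrm{er}(m')$ are twins, then $m$ and $m'$ have equal arguments by the induction hypothesis, so they are twins. They then both have a twin in $B(v)$ or both have none, so their roots are both marked or both unmarked. Hence $\mathrm{er}(m)=\mathrm{er}(m')$ implies $m=m'$.

Since $B(\mathrm{er}\,v)=\mathrm{er}\,B(v)$, it follows that the set of seen constructions of $\mathrm{er}\,v$ is also $Z$.

*(ii) A destruction succeeds on its arguments in $v$ if and only if it succeeds on their erasures.*

Erasing clearly preserves both kinds of matching. Suppose conversely that the erasures match. The conditions on variables carry over by (i).

For a destruction of the world, the arguments are in $B(v)$. By closure, so are their subterms at all non-variable positions of the patterns. These positions are thus unmarked, and the arguments match.

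For a destruction of an intruder, we must check that a non-variable child of an unmarked position is unmarked. The subterm at the parent has a twin in $B(v)$. This twin has the same arguments, so the subterm at the child is in $B(v)$ by closure. It is therefore unmarked.

*(iii) The assignment $v$ is the $S'$-run if and only if $\mathrm{er}\,v$ is the $S$-run. In that case the world passes in both or in neither.*

A run is the unique assignment that satisfies the equation of every instruction and communication, so we compare these equations. Communications are handled by (i), and destructions by (i) and (ii). A construction of the world has its value in $B(v)$, so its root is unmarked and (i) applies. A construction $x\in K$ has a marked root exactly when $x\notin Z$, and this is exactly how its colours for $S'$ and $S$ differ.

The verdicts agree by (i). Acceptance agrees because the distinguished register has an unmarked root.

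We can now conclude. In any run, every subterm of a value is itself the value of a construction, of the world or of $K$.

Suppose the $S'$-run $v$ has seen set $Z$. Values of constructions of the world are unmarked and in $B(v)$. The value of $x\in K$ is unmarked exactly when $x\in Z$, that is, when it has a twin in $B(v)$. So $v$ is well marked. By (i) and (iii), the $S$-run is $\mathrm{er}\,v$ and has seen set $Z$.

Conversely, suppose the $S$-run $u$ has seen set $Z$. Obtain $v$ by marking the root of every subterm that has no twin in $B(u)$. Such subterms are values of constructions of $K$, so the marked symbols exist. This operation is injective, preserves and reflects being twins, and maps $B(u)$ onto $B(v)$. Hence $v$ is well marked and $\mathrm{er}\,v=u$. By (iii), $v$ is the $S'$-run. ∎

**Proposition 1.** *If $\mathcal W(E)\neq0$ for some experiment, then this holds for a lean experiment.*

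*Proof.* Take $E$ as in Lemma 3. Suppose a world passes in its $S$-run $v$. By $(*)$, no two constructions of one intruder have twin values. So at most $N|B(v)|\le b$ constructions are seen, and the seen set belongs to $\mathcal Z$.

Let $\Phi_Z(S)$ be the total weight of the worlds that pass in their $S$-run with seen set $Z$. Then

$$\mathcal W(E_S)=\sum_{Z\in\mathcal Z}\Phi_Z(S).$$

By Lemma 5, $\Phi_Z(S)=\Phi_Z(S\cup\{Z\})$. For each $Z$, pair every $S$ not containing $Z$ with $S\cup\{Z\}$. This gives

$$\sum_{S\subseteq\mathcal Z}(-1)^{|S|}\,\mathcal W(E_S)=\sum_{Z\in\mathcal Z}\ \sum_{S\subseteq\mathcal Z}(-1)^{|S|}\,\Phi_Z(S)=0 .$$

The term for $S=\emptyset$ is $\mathcal W(E)\ne0$. So $\mathcal W(E_S)\ne0$ for some nonempty $S$.

Pick $Z\in S$. In every $S$-run, each construction of $K\setminus Z$ applies a spare format. A subterm whose root is not spare is therefore the value of one of at most $n$ constructions of the world, or of at most $b$ constructions of $Z$. Hence $E_S$ is lean. ∎

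### 3.4. Bounds on experiments

The messages of a lean experiment may still contain huge trees of spare formats. We encode the shape of each such tree in a single symbol.

**Lemma 6.** *If $E$ is lean, there is an experiment $E'$ that is passed by the same worlds of $\mathcal W$, and in whose run with each of them the exchanged messages have total size polynomial in $n$. The size bound holds for every world of $\mathcal W$.*

*Proof.* Let $m$ have a spare root. Its *leaves* $u_1,\dots,u_k$ are the distinct subterms at the topmost positions whose symbol is not spare, listed in order of first occurrence. Its *shape* $C$ is obtained by replacing $u_j$ at those positions by a variable $z_j$. Assign distinct spare formats $G_C$ of arity $k$ to the shapes, and define

$$\kappa(m)=G_C(\kappa u_1,\dots,\kappa u_k),\qquad \kappa(f(\vec m))=f(\kappa\vec m)\quad\text{if $f$ is not spare}.$$

The map $\kappa$ is injective, since $m$ can be read back from $\kappa(m)$.

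In $E'$ the intruders simulate $E$, holding $\kappa(m)$ wherever $E$ holds $m$. An instruction that mentions no spare format commutes with $\kappa$ and is left unchanged. This includes all instructions of the worlds.

It remains to simulate the constructions and projections of spare formats. Only finitely many shapes occur in the runs with $\mathcal W$. From the encoded arguments, the intruder can thus determine their shapes, extract their encoded leaves, and compare these. This information determines whether the instruction succeeds. It also determines the result, as a leaf or as a shape with a list of leaves, so he can build its encoding.

Each run of $E'$ therefore reproduces the $\kappa$-image of the run of $E$, with the same verdicts and acceptance.

Put $\ell=n+b$, and let $a=O(n)$ bound the arities of the constructors that are not spare. The exchanged messages are values of the world's registers. After encoding they have at most $\ell$ subterms whose root is not spare. Every other subterm is an exchanged message or an argument of one of these. So there are at most $n+a\ell$ others, and each has at most $\ell$ arguments. ∎

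The programs of $E'$ may be large, but its messages are small. This is enough.

**Proposition 2.** *If $\mathcal W(E)\ne0$ for some experiment, then this holds for an experiment of size polynomial in $n$.*

*Proof.* By Proposition 1 and Lemma 6, we may assume that the exchanged messages have polynomial size. Let $A$ be the attack underlying $E$.

The *view* of a run is the tuple of the intruders' frames. Extend $\le$ and $\sim$ to views componentwise. For a $\sim$-class $C$, let $\mathrm{wt}_A(C)$ be the total weight of the worlds that accept under $A$ with a view in $C$. By Lemma 1 the verdicts are constant on each class. Hence $\mathrm{wt}_A(C)\ne0$ for some $C$. Choose a world $W_0$ whose view under $A$ is in $C$.

For each message sent by an intruder in the run of $W_0$, Lemma 2(a) gives a small recipe $\zeta$ on his frame at that time. Let $A'$ be the attack that evaluates these recipes, with default $0$. It has polynomial size.

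Suppose a world has its view in $C$ under $A$ or under $A'$. We show by induction on the emissions that it exchanges the same messages in both runs. At an emission, the sender's current frame is the same in both runs, and is equivalent to his frame at that time with $W_0$. By Lemma 1, his program in $A$ sends the value of one recipe $\xi$ on both frames. The test $\xi=\zeta$ holds with $W_0$, so it holds here too. Thus $A'$ sends the same message.

It follows that $\mathrm{wt}_{A'}(C)=\mathrm{wt}_A(C)\neq0$. Among the finitely many classes with nonzero $\mathrm{wt}_{A'}$, choose a class $C'$ that is maximal for $\le$. Choose a view in $C'$ produced by some world under $A'$. It has polynomial size, because $A'$ and the world do.

Extend $A'$ so that each intruder's verdict checks the tests that Lemma 2(b) gives for his frame in this view. The resulting experiment has polynomial size. Its value is

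$$\sum_{C''\ge C'}\mathrm{wt}_{A'}(C'')=\mathrm{wt}_{A'}(C')\ne0,$$

by the maximality of $C'$. ∎

### 3.5. From experiments to attacks

In an attack, an intruder affects the outcome only through his messages. To remove the verdicts, we arrange that sending $0$ has the same effect as a veto.

**Theorem 1.** *For every stratified signature there is a polynomial $p$ with the following property. If $\mathcal W$ is a family of worlds of size at most $n$ and $\mathcal W(A)\neq0$ for some attack $A$, then this holds for an attack of size at most $p(n)$.*

*In particular, two inequivalent protocols of size at most $n$ are separated by an attack of size at most $p(n)$, for any number of intruders.*

*Proof.* Let $m_i$ be the number of messages sent by $I_i$. For $k=(k_1,\dots,k_N)$ with $0\le k_i\le m_i$, let $A^k$ be the attack in which $I_i$ follows $A$ for his first $k_i$ messages and sends $0$ afterwards. Put

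$$\Delta_k(A)=\sum_{\delta\in\{0,1\}^N,\ \delta\le k}(-1)^{|\delta|}\,\mathcal W(A^{k-\delta}).$$

The sum of $\Delta_k(A)$ over all $k$ telescopes to $\mathcal W(A)$. Fix $k$ with $\Delta_k(A)\ne0$.

Shorten the schedule by deleting all communications of $I_i$ after his $k_i$-th message, or all of them if $k_i=0$. For each world $W$ and each $\delta$ as above, define a world $W^\delta$ on the short schedule. It behaves as $W$, but uses $0$ in place of every message of $I_i$ after the $(k_i-\delta_i)$-th. Its weight is $(-1)^{|\delta|}$ times that of $W$.

These worlds have size $O(n)$. They form a family $\mathcal V$ whose value on the restriction of any attack $A'$ is $\Delta_k(A')$. By Proposition 2, there is an experiment $E$ of polynomial size with $\mathcal V(E)\ne0$.

We remove the verdicts of $E$ one at a time. If $k_i=0$, the verdict of $I_i$ is constant, hence true. Otherwise his last communication is an emission. Let him evaluate his verdict before that emission, and send $0$ instead of his message if it is false. Then replace his verdict by the constant true.

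To see that the value is unchanged, pair the worlds $W^\delta$ that differ only in $\delta_i$. The two worlds of a pair have opposite weights. Their runs agree until that emission, so his verdict is the same in both. If it is true, nothing changes. If it is false, neither world passed before the change. After the change he sends $0$, so the two runs agree to the end and their contributions cancel.

We obtain an attack $A'$ of polynomial size, which we extend to the full schedule by sending $0$. It satisfies $\Delta_k(A')\ne0$. Hence $\mathcal W\big((A')^{k-\delta}\big)\ne0$ for some $\delta$. ∎

**Remark 1.** Suppose the signature has pairs and symmetric encryption. Suppose also that $\mathrm{enc}$ occurs in no rule other than that of $\mathrm{dec}$ and its private projections, and that the protocols do not use these projections. Then the attack of Theorem 1 needs no spare formats other than pairs and constants.

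Indeed, translate any other spare $F(u_1,\dots,u_k)$ into $\mathrm{enc}(\langle u_1,\dots,u_k\rangle,c_F)$, using nested pairs and a new public constant $c_F$. Implement the projections of $F$ by decrypting with $c_F$. The translation is injective, and no message of the original run translates to $c_F$. So no other instruction can open these terms, and the runs correspond instruction by instruction.

## 4. Complexity analysis

A *GapP function* is the difference of two $\#\mathrm P$ functions. GapP is closed under products, and under sums indexed by all bit strings of a given polynomial length. A language is in $\mathrm{C_=P}$ if it is the zero set of a GapP function [12]. In particular $\mathrm{C_=P}\subseteq\mathrm{PSPACE}$.

**Theorem 2.** *For every stratified signature, protocol equivalence is $\mathrm{C_=P}$-complete. For protocols without coins it is coNP-complete. The upper bounds hold when the number of intruders is part of the input.*

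*Proof.* Let $P$ and $Q$ have size at most $n$. Add unused coins so that they have the same number of coins. Up to renaming spare formats, an attack of size at most $p(n)$ is described by a bit string of polynomial length. Given this string and the coins, the run can be computed in polynomial time on a shared DAG.

Let $g(P,Q,A)$ be the number of coin outcomes for which $P$ accepts under $A$, minus the corresponding number for $Q$. Put $g=0$ on strings that describe no attack. Then $g$ is in GapP, and so is

$$\sum_{A}g(P,Q,A)^2,$$

where $A$ ranges over these strings. By Theorem 1 this sum vanishes exactly when $P$ and $Q$ are equivalent. Without coins, inequivalence is certified by a single small attack, so equivalence is in coNP.

For hardness, programs can evaluate Boolean circuits. Deciding whether two circuits on the same inputs have equally many satisfying assignments is $\mathrm{C_=P}$-hard. To reduce it to equivalence, let the two protocols evaluate the circuits on coins. Without coins, let $P$ evaluate a circuit on bits sent by an intruder and let $Q$ always reject. They are equivalent exactly when the circuit is unsatisfiable. ∎

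We also obtain reachability for all stratified signatures, with else-branches. This includes the coordinated attack problem of [2] without the set constructor.

**Corollary 1.** *For every stratified signature, deciding whether a protocol accepts some attack with positive probability is NP-complete.*

*Proof.* Guess the coins, and apply Theorem 1 to the resulting single world. Hardness follows from circuit satisfiability as above. ∎

## 5. Undecidability of inclusion and of optimal attacks

In this section the signature has a *hash function*. By this we mean a public binary cryptographic constructor $h$ that occurs in no rule other than its private projections. Write $s(t)=h(t,t)$.

### 5.1. Frames that hide their contents

A *public term* is built from handles and public constructors. We write $G\varphi$ for its value on $\varphi$. A frame is *free* if its messages are pairwise distinct, and each is either a name or a term with root $h$ containing a name that occurs in no other message of the frame.

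**Lemma 7.** *If $\varphi$ is free, then $G\mapsto G\varphi$ is injective on public terms. For each register of an intruder's program there is a public term $G$ such that the register has value $G\varphi$ on every free frame $\varphi$.*

*Proof.* For injectivity, by induction it suffices to show that the $j$-th message $m$ is not of the form $G\varphi$ with $G$ different from a handle. Such an $m$ would have root $h$, so it would contain a name occurring in no other message. Then $G$ would contain $w_j$, and $m$ would be a proper subterm of itself.

The patterns of public destructors contain neither names nor $h$. By injectivity, $\vec G\varphi$ matches such patterns exactly when $\vec G$ does, with handles read as constants. The second statement follows by induction on the program. ∎

### 5.2. Checking a Diophantine system

It is undecidable whether a system of equations

$$z_e=x_e\,y_e+t_e\qquad(e=1,\dots,q)$$

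has a solution in the natural numbers, where each of $x_e,y_e,z_e,t_e$ is an unknown, $0$ or $1$. This is Hilbert's tenth problem [17], with auxiliary unknowns for sums and products.

Given such a system, take names $a_1,\dots,a_{2q}$ and $c_1,\dots,c_q$. The protocol first collects a certificate from $I_1$.

1. It sends him $a_1$, and receives a message $T_{x,1}$ for each unknown $x$.
2. It sends him the other names. It receives $T_{x,j}$ for each unknown $x$ and $2\le j\le2q$, and a message $L_e$ for each equation.

The intended value of $T_{x,j}$ is $s^x(a_j)$. The protocol itself sets $T_{0,j}=a_j$, $T_{1,j}=s(a_j)$ and $T_{x,2q+1}=s(T_{x,1})$.

There are two *checks*, each with two *sides*. On each side, the protocol sends a frame to another intruder and expects certain answers.

**Copy check.** The answers are indexed by the unknowns $x$ and by $j\le2q$.

| Side | Frame | Expected answer |
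|---|---|---|
| 0 | $a_1,\dots,a_{2q}$ | $T_{x,j}$ |
| 1 | $a_2,\dots,a_{2q},\ s(a_1)$ | $T_{x,j+1}$ |

**Product check.** The frame has three messages for each equation $e$, and there is one answer for each $e$.

| Side | Messages for $e$ | Expected answer |
|---|---|---|
| 0 | $a_{2e-1},\ \ a_{2e},\ \ h\big(h(T_{z_e,2e-1},T_{y_e,2e}),c_e\big)$ | $h\big(h(T_{t_e,2e-1},a_{2e}),L_e\big)$ |
| 1 | $T_{x_e,2e-1},\ \ s(a_{2e}),\ \ c_e$ | $L_e$ |

**Proposition 3.** *The system has a solution if and only if there are a program for $I_1$ and a program for each check such that each check is answered correctly on both of its sides.*

*Proof.* Suppose such programs exist.

Both frames of the copy check are free. By Lemma 7, $T_{x,j+1}=T_{x,j}\theta$, where $\theta$ replaces $a_i$ by $a_{i+1}$ for $i<2q$, and $a_{2q}$ by $s(a_1)$. The map $\rho=\theta^{2q}$ replaces each $a_i$ by $s(a_i)$, and is injective on messages. Thus $T=T_{x,1}$ satisfies $T\rho=h(T,T)$.

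If $T$ is not one of the $a_i$, this equation forces $T=h(T',T'')$ with $T'\rho=T=T''\rho$. Then $T'=T''$ and $T'\rho=h(T',T')$. By induction, $T=s^k(a_i)$ for some $k$ and $i$. Since $I_1$ had received only $a_1$ when he sent $T$, we have $i=1$. Take $k$ as the value of the unknown $x$. Then $T_{x,j}=s^x(a_j)$ for all $j\le 2q$.

It follows that the frames $\alpha$ and $\beta$ of sides 0 and 1 of the product check are free. Fix an equation $z=xy+t$ with index $e$, and call its three handles $w,w',w''$. Put

$$p_j=h\big(s^{t+jx}(w),\,s^j(w')\big),\qquad\text{so that}\qquad p_j\beta=p_{j+1}\alpha .$$

By Lemma 7, some public term $G_0$ satisfies the case $j=0$ of

$$G_j\alpha=h(p_j\alpha,\,G_j\beta).\tag{1}$$

Suppose (1) holds and $G_j=h(H,G_{j+1})$. Then $H\alpha=p_j\alpha$, so $H=p_j$ by injectivity. Also

$$G_{j+1}\alpha=G_j\beta=h(p_{j+1}\alpha,\,G_{j+1}\beta),$$

which is (1) for $j+1$.

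Since $G_0$ is finite, we reach some $G_k$ that satisfies (1) and whose root is not $h$. As $G_k\alpha$ has root $h$, the term $G_k$ is the third handle of some equation. The names in $p_k\alpha$ show that this equation is $e$. So

$$h\big(s^{t+kx}(a_{2e-1}),\,s^k(a_{2e})\big)=h\big(s^z(a_{2e-1}),\,s^y(a_{2e})\big).$$

Hence $k=y$ and $z=xy+t$.

Conversely, given a solution, let $I_1$ send $T_{x,j}=s^x(a_j)$. The copy check is answered by the recipes $s^x(w_j)$. The product check is answered by

$$G=h\big(p_0,h(p_1,\dots h(p_{y-1},w'')\dots)\big),$$

with $G=w''$ if $y=0$. Since $w''\alpha=h(p_y\alpha,w''\beta)$, this term satisfies (1) for $j=0$. It suffices that $I_1$ sends $L_e=G\beta$, which he can build from the names. ∎

**Theorem 3.** *Suppose the signature has a hash function.*

*(a) Inclusion of coin-free protocols with three intruders is undecidable.*

*(b) May-testing equivalence of protocols with two intruders is undecidable.*

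*(c) For each fixed $0<\varepsilon<1$, no algorithm separates the protocols with two intruders that accept some attack with probability $1$ from those that accept every attack with probability at most $\varepsilon$.*

*Proof.* (a) For $i=0,1$, let the world $W_i$ collect the certificate, run side $i$ of the copy check with $I_2$, and run side $i$ of the product check with $I_3$. It accepts if all answers are correct. The certificate is the same in both worlds. By Proposition 3, some attack is accepted by both exactly when the system has a solution. This says that $W_0$ is not included in the protocol obtained by negating the outcome of $W_1$.

For (b) and (c), let the protocol $R$ collect the certificate and toss two coins to choose a check and a side. It tells $I_2$ which check was chosen, and runs the chosen side with him. The shorter frame is padded with $0$ and surplus answers are ignored, so that the schedule is fixed. Fixing the check in the program of $I_2$ gives a program for that check. By Proposition 3, if the system has a solution then some attack is accepted in all four worlds of $R$. Otherwise every attack is rejected in at least one.

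(b) Let $P$ behave as $R$ in the first world, and negate the outcome of $R$ in the other three. Let $Q$ be the same as $P$, except that it always rejects in the first world. An attack is accepted with positive probability by exactly one of them if and only if all four worlds of $R$ accept it.

(c) Repeat $R$ sequentially $r$ times with new names and coins, and accept if all rounds accept. A solution still gives probability $1$.

Suppose there is no solution, and fix the coins of the rounds before a given round. The registers that the intruders already hold are then fixed messages, whose only private symbols are names of earlier rounds. Treat these names as constant formats and build those messages into the programs. Proposition 3 then applies to the current round, so at least one of its four coin outcomes rejects. The acceptance probability is therefore at most $(3/4)^r$. It remains to take $r$ large enough. ∎

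**Remark 2.** Statement (b) also holds for privacy in the form of Section 2.1, where an intruder makes the final guess. Add a third coin that forces the outcome to $0$ with probability $1/2$, send the outcome to $I_1$, and accept if he answers $1$. The rest of his frame does not depend on the coins. So the two protocols are still may-testing equivalent exactly when the system has no solution.

Likewise, let the protocol in (c) release a secret name exactly when it accepts. This shows that the best probability of a coordinated attack on secrecy, in the sense of [2], cannot be approximated.

## 6. Conclusions

For loop-free protocols over a stratified signature, equivalence against any number of non-communicating intruders is decidable, and attacks of polynomial size suffice. It is no harder than comparing the acceptance probabilities of two Boolean circuits. With a hash function, however, inclusion, may-testing equivalence and the approximation of optimal attacks are undecidable. Thus exact probabilities make privacy decidable in this model, whereas the usual abstraction of coins into nondeterministic choices makes it undecidable.

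We leave open whether inclusion of coin-free protocols is decidable for exactly two intruders. We also leave open whether Theorem 1 extends to algebraic operators such as exclusive-or on messages or the set constructor of [2].
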